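# The Minimax Regret of Reinforcement Learning with a Softmax Output Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

We study MDPs whose transitions are produced by a softmax layer on top of known $m$-dimensional features. This is a motivating example for multinomial logit (MNL) function approximation. Such a layer has one weight vector for each of the $S$ states, so the guarantee of Li et al. (2024) is of order at least $S\sqrt K+S^4$ after $K$ episodes. Linear MDPs have as many parameters, yet their regret does not depend on $S$. We determine how much of this dependence can be removed. With bounded logits, $A$ actions and $n=\min\{K,S\}$, the minimax regret is
$$\sqrt K+\min\big\{n,\ \sqrt n\,(AK)^{1/4}\big\},$$
up to logarithms and fixed powers of $m$ and the horizon, whenever $m$ exceeds an arbitrarily small fixed power of $K$. In particular, the regret can be reduced to $\sqrt K+S$, and the additive $S$ is then necessary even with two actions. With many actions, every learner suffers linear regret for $S$ episodes in the worst case.

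## 1 Introduction

Function approximation is meant to free reinforcement learning (RL) from the size of the state space. Linear MDPs achieve this. Their transitions $\psi(s,a)^\top\mu(s')$ have one unknown vector per next state, but the regret depends only on the feature dimension, the horizon and the number of episodes (Jin et al., 2020).

A linear model need not define probabilities, so Hwang and Oh (2023) proposed MNL transitions instead. Li et al. (2024) proved the bound $\tilde O(dH^2\sqrt K+\kappa^{-1}d^2H^2)$ for this model. Here $d$ is the number of parameters per stage, $H$ is the horizon, and $\kappa$ is a curvature constant. They observed that $\kappa^{-1}\ge S^2$ when all states are reachable, and their main statistical contribution was to remove this factor from the leading term. They also motivated the model by networks that end in a softmax layer.

For an ordinary softmax layer on $m$ features, however, $d=Sm$, so the number of states returns in both terms. The known lower bounds use other feature maps and do not show that this is necessary. This leads to the question:

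*How must the regret depend on the number of states when transitions come from a softmax layer?*

We show that the answer is
$$\mathcal R(K)=\sqrt K+\min\big\{n,\ \sqrt n\,(AK)^{1/4}\big\},\qquad n=\min\{K,S\}.\tag{1}$$

**Table 1.** Dependence on $S$, $A$ and $K$ for a softmax layer. Factors of $m$, $H$ and logarithms are omitted. Earlier bounds are evaluated at the most favorable $\kappa$, ignoring their dependence on the parameter norm.

| Reference | Regret | Setting |
|---|---|---|
| Hwang and Oh (2023) | $S^3\sqrt K$ | homogeneous MDP |
| Li et al. (2024), Cho et al. (2024) | $S\sqrt K+S^4$ | MDP |
| Boudart et al. (2026) | $S\sqrt K+{}$lower-order terms | MDP |
| Boudart et al. (2025) | $\sqrt{SK}+S^3$ | bandit |
| Upper bound (Theorem 1) | $\mathcal R(K)\le\sqrt K+S$ | MDP |
| Lower bound (Theorem 2) | $\mathcal R(K)$ | MDP, any $H\ge2$ |

Our contributions are the following.

- We prove a lower bound of order $H\mathcal R(K)/\sqrt m$. The construction hides sparse parities in the weight vectors. All its transition probabilities are within a constant factor of uniform.
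- We give an algorithm with regret $\tilde O(m^4H^3\mathcal R(K))$. It combines a coarse approximation of expected values, whose complexity is only logarithmic in $S$, with a high-order debiased estimator. The algorithm is not computationally efficient.
- We characterize all attainable bounds of the form $S^a\sqrt K+S^b$. The bound of Li et al. has $(a,b)=(1,4)$. A pair is attainable exactly when $a\ge1/2$ or $b\ge1$. With two actions, the condition becomes $a\ge1/4$ or $a+b\ge1$.

**Organization.** Section 2 reviews earlier work and Section 3 defines the model. Sections 4 and 5 present the upper and lower bounds, and Section 6 lists open questions. Proofs are in the appendices.

**Notations.** We write $\|x\|$ for the Euclidean norm and $\|x\|_\Lambda=\sqrt{x^\top\Lambda x}$. The letters $c,C$ denote positive absolute constants that may change between occurrences. A subscript $t$ allows dependence on $t$. The notation $\tilde O$ hides powers of $\log(mSAHK)$.

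## 2 Related Work

**RL with MNL Function Approximation.** Cho et al. (2024) obtained the same rate as Li et al. (2024). Park et al. (2024) proved an $\Omega(dH^{3/2}\sqrt K)$ lower bound, and Boudart et al. (2026) gave matching variance-dependent leading terms. These optimality results are worst-case over feature maps of dimension $d$. We fix the architecture and study the dependence on $S$ for every $K$. Bilinear exponential family models (G. Li et al., 2022) avoid this dependence by assuming known next-state features.

**Multinomial Logistic Bandits.** The single-step problem with one weight vector per outcome was studied by Amani and Thrampoulidis (2021), Zhang and Sugiyama (2023), and Boudart et al. (2025). The last of these is closest to our setting. Its lower bound is scaled by the reward variance of a particular instance, so it does not determine the worst case over rewards in $[0,1]$. Long initial phases are known for binary logistic bandits (Dong et al., 2019; Jun et al., 2021). Those arise from large logits, whereas ours lie in $[-1,1]$.

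**Techniques.** Our debiased estimator is the sample-split Taylor estimator of Koltchinskii and Li (2023), who also treat exponential families. We supply the bounds needed for softmax regression with many outcomes. The algorithm also uses Maurey's sampling argument (see Barron, 1993), Exp4 (Auer et al., 2002), iterative outlier removal (Dunagan and Vempala, 2004), determinant doubling (Abbasi-Yadkori et al., 2011), and stagewise policy search (Bagnell et al., 2003). The lower bound draws on parity constructions from statistical query learning (Blum et al., 1994) and on moment-matching priors for large alphabets (Wu and Yang, 2016). Its two-stage blocks follow Li et al. (2024).

## 3 Problem Setup

**Episodic MDPs.** There are $S\ge2$ states, $A\ge2$ actions and $H\ge2$ stages. The rewards $r_h(s,a)\in[0,1]$ are known. We use the standard value functions $V_h^\pi,Q_h^\pi,V_h^*,Q_h^*$, with $V_{H+1}=0$.

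**Definition 1 (Softmax MDP).** A softmax MDP has known features $\psi(s,a)\in\mathbb R^m$ and unknown weights $w_h=(w_{h,s'})_{s'\in[S]}$ such that
$$\mathbb P_h(s'\mid s,a)=p_{w_h}(s'\mid\psi(s,a)),\qquad p_w(s'\mid x)=\frac{\exp(x^\top w_{s'})}{\sum_{s''}\exp(x^\top w_{s''})}.$$
We require $\|\psi(s,a)\|\le1$, $\|w_{h,s'}\|\le\sqrt m$ and $|\psi(s,a)^\top w_{h,s'}|\le1$.

**Remark 1.** This is an MNL mixture MDP with features $e_{s'}\otimes\psi(s,a)$, dimension $d=Sm$, and every state reachable. The two norm bounds mirror those of linear MDPs. By John's theorem, they follow from the logit bound after a linear change of coordinates.

**Learning Protocol.** In episode $k$, the learner picks a policy $\pi_k$ and runs it from a uniformly random state. Let $\mathrm{sub}(\pi)=\mathbb E_{s_1}[V_1^*(s_1)-V_1^\pi(s_1)]$. The regret is $\mathrm{Reg}(K)=\mathbb E\sum_{k\le K}\mathrm{sub}(\pi_k)$, and the minimax regret is
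$$\mathrm{Reg}^*(K)=\sup_{\psi,r}\ \inf_{\text{learner}}\ \sup_w\ \mathrm{Reg}(K).$$
Under every policy and at every stage,
$$e^{-2}/S\le\Pr(s_h=s)\le e^2/S.\tag{2}$$

## 4 Statistically Efficient Algorithm

Let $L=\lceil C_0\log(mSAHK)\rceil$. Call an event *likely* if it fails with probability at most $(mSAHKL)^Ce^{-L}$. We intersect only polynomially many such events. The constant $C_0$ is chosen last, so that their intersection fails with probability at most $1/K$.

### 4.1 Value Estimation

To compare actions, the learner needs the functions
$$f_{w,V}(x)=\sum_s p_w(s\mid x)V(s),\qquad V\in[0,1]^S,$$
on the at most $SA$ features. We approximate them in two ways. The first needs no data.

**Lemma 1.** For $\Delta\in[1/K,1]$ there is a known set $\mathcal N_\Delta$ of $[0,1]$-valued functions such that every $f_{w,V}$ is within $\Delta$ of some member on all features. It satisfies $\log|\mathcal N_\Delta|\le CmL^2/\Delta^2$ and $|\mathcal N_1|=1$.

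The second applies once a direction has been sampled about $S$ times. Set $\lambda=e^{-2L}$ and $\tau=c_0/(SmL)$, where $c_0$ is a small absolute constant. For a list $\mathcal C$ of features, let
$$\Lambda(\mathcal C)=\lambda I+\sum_{x\in\mathcal C}xx^\top.$$
The list *covers* $x$ if $\|x\|^2_{\Lambda(\mathcal C)^{-1}}\le\tau$. It is *self-covering* if it covers each of its entries.

**Lemma 2.** Fix $V\in[0,1]^S$ and a self-covering list $\mathcal C$ of at most $K$ features. From $V$ and $L+1$ independent draws from $p_w(\cdot\mid x)$ for each entry $x$ of $\mathcal C$, one can construct $\hat f$ such that the following event is likely:
$$|\hat f(x)-f_{w,V}(x)|\le CL\,\|x\|_{\Lambda(\mathcal C)^{-1}}\quad\text{for every covered feature }x.$$

The number of states determines which features are covered, but it enters the error only through $L$. The proof uses a Taylor expansion of order $L$ to make the bias negligible.

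### 4.2 Optimistic Value Function Construction

A union of self-covering sublists is self-covering. Every list therefore has a largest self-covering sublist, which we call its *core*. The core can only grow when entries are appended.

Algorithm 1 improves one stage of a policy $\pi$ and follows $\pi$ at all other stages. It uses Lemma 2 on covered features and lets Exp4 choose among the members of $\mathcal N_\Delta$ elsewhere. Returns are divided by $H$, and $\hat f$ is clipped to $[0,1]$. The constants $C_1,C_2$ are sufficiently large, and $M=\lceil CmL^2\rceil$.

> **Algorithm 1: Improve$(\pi,h,T)$**
>
> Set $\Delta=\min\{1,(AT)^{1/4}/\sqrt{\min\{T,S\}}\}$. If $T<SL$, skip Steps 1 and 2(c) and treat every feature as uncovered.
>
> **1.** Run $\pi$ for $C_1T$ episodes. Let $\hat V(s)$ average the first $\lceil T/S\rceil$ returns observed from $s_{h+1}=s$. Set $\mathcal C=\emptyset$, and obtain $\hat f$ from Lemma 2 with $\hat V$.
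>
> **2.** Start Exp4 with expert set $\mathcal N_\Delta$. For *learning episodes* $k=1,\dots,T$:
>
> (a) If $\mathcal C$ covers $x$, set $e_k(x)=\min\{1,\,C_2L\|x\|_{\Lambda(\mathcal C)^{-1}}+C_2\sqrt{L/T}\}$, and set $g_k(x)=\hat f(x)$ for every expert $g$. Otherwise set $e_k(x)=\Delta$ and $g_k(x)=g(x)$. In state $s$, expert $g$ recommends an action maximizing
> $$r_h(s,a)/H+g_k(\psi(s,a))+e_k(\psi(s,a)).$$
>
> (b) At stage $h$, play the action chosen by Exp4. Record the pair $(s_k,a_k)$ and its feature $x_k$. Give Exp4 the reward $(Y_k+2e_k(x_k))/3$, where $Y_k$ is the return from stage $h$.
>
> (c) Let $\mathcal C'$ be the core of $(x_1,\dots,x_k)$. If $\det\Lambda(\mathcal C')>2\det\Lambda(\mathcal C)$, set $\mathcal C=\mathcal C'$, run $L+1$ *sweeps*, and refit $\hat f$ from their draws. A sweep lasts $C_1T$ episodes. At stage $h$ it replays a recorded pair of $\mathcal C$ that has the current state and has not yet been used in this sweep. If there is none, it follows $\pi_h$.
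>
> **3.** Run $\pi$ until the call has lasted $MT$ episodes. Return the average of the $T$ stage-$h$ policies used by Exp4.

If Step 1 or a sweep collects too few samples, the missing ones are filled in arbitrarily. For the input policy $\pi$, define
$$\mathrm{gap}(s,a)=\big(\max_bQ_h^\pi(s,b)-Q_h^\pi(s,a)\big)/H.$$

**Lemma 3.** For $T\le K$, Steps 1 and 2 use at most $MT$ episodes and fewer than $M$ sweeps. Moreover,
$$\mathbb E\sum_{k=1}^T\mathrm{gap}(s_k,a_k)\le\Gamma(T):=m^3L^C\,\mathcal R(T).$$

### 4.3 Regret Guarantee

The full algorithm starts from any policy $\pi$. In epoch $j=0,1,\dots$, it goes through $h=H,\dots,1$ and replaces $\pi_h$ by the output of Improve$(\pi,h,2^j)$.

**Theorem 1.** On every softmax MDP, this algorithm satisfies
$$\mathrm{Reg}(K)\le\tilde O\big(m^4H^3\,\mathcal R(K)\big).$$

## 5 Lower Bound

We now show that Theorem 1 has the optimal dependence on $S$, $A$ and $K$.

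Give each state a known label $\ell_s=\pm1$, which determines its reward, and an unknown weight $w_s\in\{\pm1\}^m$. The labels are correlated with some hidden parities of $t$ coordinates of the weights. Each action either is safe and uninformative, or reads $t$ coordinates. The softmax nonlinearity makes an action profitable only if it reads the coordinates of a hidden parity. Observations of one state reveal nothing about a parity until they have involved all its coordinates. During the first $O(S)$ informative plays, a typical state is seen only a constant number of times. The learner must therefore test the actions essentially one by one.

**Theorem 2.** For every integer $t\ge5$ there is $c_t>0$ such that, for all $S,A,H\ge2$, $K\ge1$ and $m\ge4tK^{1/t}$,
$$\mathrm{Reg}^*(K)\ge c_t\,H\,\mathcal R(K)/\sqrt m.$$
If $AK\ge n^2$, the factor $1/\sqrt m$ can be dropped. In particular, $\mathrm{Reg}^*(K)\ge c_tHK$ when $K\le\min\{S,A\}$.

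**Remark 2.** The powers of $m$ in Theorems 1 and 2 do not depend on $t$. Taking $t$ large therefore determines the exponents of $S$ and $K$ exactly:

| | $K\le S$ | $S\le K\le S^2$ | $K\ge S^2$ |
|---|---|---|---|
| $A=2$ | $K^{3/4}$ | $S^{1/2}K^{1/4}$ | $K^{1/2}$ |
| $A\ge S$ | $K$ | $S$ | $K^{1/2}$ |

Unlike linear MDPs, softmax MDPs admit no $\tilde O(\mathrm{poly}(m,H)\sqrt K)$ guarantee, even with two actions and two stages.

**Corollary 1.** Call $(a,b)\in[0,\infty)^2$ *attainable* if, for some constant $p$, the bound
$$\mathrm{Reg}^*(K)\le\big(mH\log(SAK)\big)^p\,\big(S^a\sqrt K+S^b\big)$$
holds for all values of the parameters. Then $(a,b)$ is attainable if and only if $a\ge1/2$ or $b\ge1$. When $A$ is fixed to $2$, it is attainable if and only if $a\ge1/4$ or $a+b\ge1$.

## 6 Conclusion and Future Work

We determined how the minimax regret with a softmax output layer depends on the numbers of states, actions and episodes. The bound $S\sqrt K+S^4$ improves to (1), and no further polynomial improvement in these parameters is possible.

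Several questions remain. The bounds do not match in $m$ and $H$, and the lower bound needs $m$ to grow slowly with $K$. The upper bound uses bounded logits and a uniform initial state, and its running time can be exponential. The lower bound uses weights of norm comparable to $\sqrt m$, so the rate may be smaller when $\|w_{h,s'}\|\le1$.

## Appendix A: Omitted Proofs for Section 4

### A.1 Proof of Lemma 1

The function $f_{w,V}$ is the ratio of $\frac1S\sum_se^{x^\top w_s}V(s)$ to $\frac1S\sum_se^{x^\top w_s}$, and the denominator is at least $1/e$. Sample $n_0=\lceil CL/\Delta^2\rceil$ states uniformly. By Hoeffding's inequality and a union bound, some sample approximates both averages within $c\Delta$ on every feature.

Round the sampled weights and values to a grid of mesh $c\Delta/\sqrt m$. The resulting ratio, clipped to $[0,1]$, is within $\Delta$ of $f_{w,V}$. There are at most $(Cm/\Delta)^{n_0(m+1)}$ such ratios. For $\Delta=1$, use the constant $1/2$. ∎

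### A.2 Proof of Lemma 2

**Normalization.** Let $x_i$ be the entries of $\mathcal C$, and put $\Sigma=\sum_ix_ix_i^\top$ and $\Lambda=\Lambda(\mathcal C)$. Let $E$ be the span of the eigenvectors of $\Sigma$ with eigenvalue at least $\lambda$. Then $\Lambda\preceq2\Sigma$ on $E$ and $\Lambda\preceq2\lambda I$ on $E^\perp$.

Projecting a covered feature $x$ onto $E$ changes each logit by at most $\sqrt{2\lambda m}\,\|x\|_{\Lambda^{-1}}$. This changes $f_{w,V}(x)$ by $O(\|x\|_{\Lambda^{-1}})$. It changes the joint law of the draws by $O(KL\sqrt m\,e^{-L})$ in total variation. We may therefore work with the projected features. If $E=\{0\}$, output the average of $V$.

Otherwise, change coordinates on $E$ so that $\sum_ix_ix_i^\top=I$. Every covered feature now has $\|x\|^2\le2\tau$, and it suffices to prove an error bound of $CL\|x\|$. We will use
$$\Big\|\sum_ia_ix_i\Big\|\le\|a\|,\qquad\sum_i|x_i^\top v|^2=\|v\|^2.\tag{3}$$

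Let $\mathbb X$ be the space of complex arrays $u=(u_s)_{s\in[S]}$ with rows in $\mathbb C^{\dim E}$ and $\sum_su_s=0$. Give it the two norms
$$\|u\|_{\max}=\max_s\|u_s\|,\qquad\|u\|_{\rm rms}^2=\frac1S\sum_s\|u_s\|^2.$$
Subtracting the mean row from $w$ leaves $p_w$ unchanged. So we may assume that $w$ lies in the known compact convex set
$$\mathcal W=\{u\in\mathbb X\text{ real}:\ |x^\top u_s|\le4\text{ for all }s\text{ and all covered }x\}.$$
Write $q_u=Sp_u$. For $u\in\mathcal W$ and covered $x$, we have $q_u(s\mid x)\in[e^{-8},e^8]$.

**Step 1: the noise.** Let $y_{l,i}$, for $l=0,\dots,L$, be the draws at $x_i$. Define elements of $\mathbb X$ by
$$\Phi(u)_s=\sum_ix_i\big(q_u(s\mid x_i)-1\big),\qquad(\hat\Phi_l)_s=\sum_ix_i\big(S\,\mathbf 1\{y_{l,i}=s\}-1\big).$$
The $\hat\Phi_l$ are independent with mean $\Phi(w)$. Each coordinate is a sum of independent terms with total variance at most $CS$. Each centered term is at most $S\sqrt{2\tau}\le\sqrt{S/L}$ in size. By Bernstein's inequality, it is likely that
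$$\|\hat\Phi_l-\Phi(w)\|_{\max}\le\zeta:=C\sqrt{SmL}\quad\text{for all }l.\tag{4}$$

Next, let $\alpha$ be a fixed real linear functional with $|\alpha(v)|\le\beta\|v\|_{\rm rms}$. Write $\alpha(v)=\frac1S\sum_sg_s^\top v_s$, where $g\in\mathbb X$ is real and $\|g\|_{\rm rms}\le\beta$. Then $\alpha(\hat\Phi_l)=\sum_ix_i^\top g_{y_{l,i}}$. By (3), its variance is at most $C\beta^2$. Each term is at most $\sqrt{2\tau S}\,\beta\le\beta$ in size. Hence it is likely that
$$|\alpha(\hat\Phi_l-\Phi(w))|\le CL\beta.\tag{5}$$

**Step 2: a pilot estimate.** Differentiation gives
$$(D\Phi(u)v)_s=\sum_iq_u(s\mid x_i)\,x_ix_i^\top(v_s-\bar v_i),\qquad\bar v_i=\frac1S\sum_{s'}q_u(s'\mid x_i)v_{s'}.\tag{6}$$
For $u\in\mathcal W$ and real $v\in\mathbb X$, comparison with the uniform distribution yields
$$\frac1S\sum_sv_s^\top(D\Phi(u)v)_s=\sum_i\mathrm{Var}_{s\sim p_u(\cdot\mid x_i)}(x_i^\top v_s)\ge e^{-8}\|v\|_{\rm rms}^2.$$
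In (6), the matrix multiplying $v_s$ is at least $e^{-8}I$. The part involving the $\bar v_i$ has norm at most $C\|v\|_{\rm rms}$, by (3) and the bound $|x_i^\top\bar v_i|^2\le\frac CS\sum_{s'}|x_i^\top v_{s'}|^2$.

These properties are preserved by averaging over $u$. So if $J$ is any average of derivatives $D\Phi(u)$ with $u\in\mathcal W$, then $\|v\|_{\rm rms}\le C\|Jv\|_{\rm rms}$ and $\|v_s\|\le C\|(Jv)_s\|+C\|v\|_{\rm rms}$. Treating real and imaginary parts separately, we obtain
$$\|J^{-1}\|\le C\quad\text{on }\mathbb X,\text{ in both norms.}\tag{7}$$

Let $\hat w$ minimize $\|\Phi(u)-\hat\Phi_0\|_{\max}$ over $\mathcal W$. Put $z^*=\Phi(w)-\Phi(\hat w)$ and $Z_l=\hat\Phi_l-\Phi(\hat w)$. On the event (4),
$$\|z^*\|_{\max}\le2\zeta,\qquad\|Z_l\|_{\max}\le3\zeta,\qquad\|\hat w-w\|_{\max}\le C\zeta.$$
The last bound applies (7) to the average derivative along the segment from $\hat w$ to $w$.

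**Step 3: a holomorphic inverse.** Consider the complex ball $\|u-\hat w\|_{\max}\le R:=c_1/\sqrt\tau$, where $c_1$ is a small absolute constant. On this ball, each logit of a covered feature moves by at most $\sqrt2c_1$. Thus $q_u$ is holomorphic there and $|q_u-q_{\hat w}|\le Cc_1$. With $J=D\Phi(\hat w)$, equations (3) and (6) give
$$\|((D\Phi(u)-J)v)_s\|\le Cc_1\big(\|v_s\|+\|v\|_{\rm rms}\big).$$
Fix $c_1$ so that $\|J^{-1}D\Phi(u)-I\|\le1/2$ in both norms.

For $\|z\|_{\max}<R':=cR$, the map
$$u\mapsto u-J^{-1}\big(\Phi(u)-\Phi(\hat w)-z\big)$$
is a contraction of the ball into itself. Its fixed point $u(z)$ is the unique solution of $\Phi(u)=\Phi(\hat w)+z$ in the ball. As the uniform limit of the iterates from $\hat w$, it is holomorphic in $z$ and real for real $z$. Also $Du(z)=D\Phi(u(z))^{-1}$ has norm at most $C$ in both norms.

We have $\zeta/R\le C\sqrt{c_0}/c_1$. Fix $c_0$ so small that $3\zeta<R'/(2e)$ and, on the event (4), $w$ lies in the ball. Then $w=u(z^*)$.

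**Step 4: debiasing.** Fix a covered $x$ and let $F(z)=f_{u(z),V}(x)$. The derivative of $u\mapsto f_{u,V}(x)$ in direction $v$ is
$$\frac1S\sum_sq_u(s\mid x)\big(V(s)-f_{u,V}(x)\big)\,x^\top v_s.$$
Hence $|DF(z)v|\le C\|x\|\|v\|_{\rm rms}$ whenever $\|z\|_{\max}<R'$.

Let $F_j=D^jF(0)/j!$, a symmetric $j$-linear form. Suppose $z_1,\dots,z_{j-1}$ have max-norm at most $3\zeta$. Apply Cauchy's estimate to $(\xi_1,\dots,\xi_{j-1})\mapsto DF(\sum_l\xi_lz_l)v$ on the polydisc of radius $2e/(j-1)$. Since $((j-1)/e)^{j-1}\le(j-1)!$, this gives
$$|F_j(z_1,\dots,z_{j-1},v)|\le C2^{-j}\|x\|\|v\|_{\rm rms}.\tag{8}$$
For $j=1$, the bound holds directly.

Define the estimator
$$\hat f(x)=F(0)+\sum_{j=1}^LF_j(Z_1,\dots,Z_j).$$
It depends only on known quantities. Since $f_{w,V}(x)=F(z^*)$, telescoping gives
$$\hat f(x)-f_{w,V}(x)=\sum_{l=1}^L\alpha_l\big(\hat\Phi_l-\Phi(w)\big)-\sum_{j>L}F_j(z^*,\dots,z^*),$$
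where
$$\alpha_l(v)=\sum_{j=l}^LF_j(Z_1,\dots,Z_{l-1},v,z^*,\dots,z^*).$$
The functional $\alpha_l$ is determined by batches $0,\dots,l-1$. When those batches satisfy (4), its rms-dual norm is at most $C2^{-l}\|x\|$ by (8). Applying (5) conditionally bounds the first sum by $CL\|x\|$. By (8), the second sum is at most $C2^{-L}\zeta\|x\|\le C\|x\|$. A union bound over the features completes the proof. ∎

### A.3 Proof of Lemma 3

Write $V=V_{h+1}^\pi/H$ and $f=f_{w_h,V}$. Given the past and $(s_k,a_k)$, the return $Y_k$ has mean $Q(s_k,a_k)$, where $Q(s,a)=r_h(s,a)/H+f(\psi(s,a))$.

**Length of a call.** Every list $\mathcal D$ of at most $T$ features satisfies
$$0\le\log\det(\Lambda(\mathcal D)/\lambda)\le m\log(1+T/\lambda)\le CmL.\tag{9}$$
So there are at most $CmL$ refits. This gives the claimed numbers of episodes and sweeps.

**Validity of the widths.** Suppose $T\ge SL$. By (2) and Chernoff's bound, it is likely that each state occurs at stage $h$ in at most $CT/S$ learning episodes. For large $C_1$, it is then likely that Step 1 and every sweep collect all their samples.

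The difference $f_{w_h,\hat V}(x)-f(x)$ is a weighted sum of independent, centered, bounded returns. The squared weights sum to at most $e^2/T$. It is therefore likely that the difference is at most $C\sqrt{L/T}$ in size on all features.

Each refit uses fresh draws, taken after $\mathcal C$ and $\hat V$ are fixed. Whether a sweep is complete depends only on its stage-$h$ states, and the replayed transitions are independent given those states. Lemma 2 thus applies to each refit.

Fix $g^*\in\mathcal N_\Delta$ within $\Delta$ of $f$. For large $C_2$, it is likely that $|g_k^*-f|\le e_k$ for all $k$. When $T<SL$, this holds surely. On this event, the action $a'$ recommended by $g^*$ in state $s$ satisfies
$$Q(s,a')+2e_k(\psi(s,a'))\ge\max_aQ(s,a).$$

For rewards in $[0,1]$, Exp4 has expected regret at most $C\sqrt{AT\log|\mathcal N_\Delta|}$ against any fixed expert (Auer et al., 2002). This remains true when advice and rewards depend on the past, because the exponential-weights inequality holds pathwise and the importance-weighted estimates are conditionally unbiased. Hence
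$$\mathbb E\sum_k\mathrm{gap}(s_k,a_k)\le C\sqrt{AT\log|\mathcal N_\Delta|}+2\,\mathbb E\sum_ke_k(x_k)+1.\tag{10}$$

**Sum of the widths.** If $T<SL$, the sum equals $\Delta T\le L\Delta\min\{T,S\}$. Now suppose $T\ge SL$.

At most $CmL/\tau$ entries of a list lie outside its core. To see this, repeatedly delete an entry that the remaining list does not cover. Each deletion multiplies the determinant by less than $1-\tau$, so (9) bounds the number of deletions. What remains is self-covering.

Consider a maximal run of learning episodes that use the same $\mathcal C$, and write $\Lambda=\Lambda(\mathcal C)$. Set aside its last episode, whose width is at most $1$. Let $\mathcal C'$ be the core just before that episode. Then $\mathcal C\subseteq\mathcal C'$, and
$$1+\sum_{x\in\mathcal C'\setminus\mathcal C}\|x\|^2_{\Lambda^{-1}}\le\frac{\det\Lambda(\mathcal C')}{\det\Lambda}\le2.$$
Among the remaining features of the run, every covered one belongs to $\mathcal C'\setminus\mathcal C$. Their squared $\Lambda^{-1}$-norms therefore sum to at most $1$. Of the uncovered ones, at most $1/\tau$ belong to $\mathcal C'$, and at most $CmL/\tau$ do not.

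There are at most $CmL$ runs. By Cauchy–Schwarz,
$$\sum_ke_k(x_k)\le CmL+C(mL)^2\Delta/\tau+CL\sqrt{mLT}=\tilde O\big(m^3(\Delta S+\sqrt T)\big).$$

Finally, $\mathcal R(T)=\sqrt T+\Delta\min\{T,S\}$. The first term of (10) vanishes if $\Delta=1$. Otherwise, by Lemma 1 and the choice of $\Delta$, it is $\tilde O(\sqrt{mAT}/\Delta)=\tilde O(\sqrt m\,\Delta\min\{T,S\})$. ∎

### A.4 Proof of Theorem 1

Every epoch that starts has $T=2^j\le K$. We may let the last epoch run to completion, since this only adds regret. Let $\pi^j$ be the policy at the end of epoch $j$. By (2), any two state distributions at a given stage are within a factor $e^4$ of each other.

In a call to Improve, each learning state $s_k$ is independent of the past and has a fixed law $\mu$. By Lemma 3, the returned policy has expected gap at most $\Gamma(T)/T$ under $\mu$. The later stages already agree with $\pi^j$ during the call, so this gap is measured with $Q_h^{\pi^j}$. The performance difference identity (Kakade and Langford, 2002) gives
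$$\mathbb E\,\mathrm{sub}(\pi^j)=\mathbb E\sum_h\mathbb E_{\pi^*}\big[Q_h^{\pi^j}(s_h,a_h)-V_h^{\pi^j}(s_h)\big]\le e^4H^2\,\Gamma(T)/T.$$

For $j\ge1$, the input policy $\pi$ of a call agrees at each stage with either $\pi^{j-1}$ or $\pi^j$. In the identity
$$\mathrm{sub}(\pi)=\sum_h\mathbb E_\pi\big[V_h^*(s_h)-Q_h^*(s_h,a_h)\big],\tag{11}$$
every integrand is nonnegative. Hence $\mathrm{sub}(\pi)\le e^4(\mathrm{sub}(\pi^{j-1})+\mathrm{sub}(\pi^j))$. Since $\Gamma$ is nondecreasing, $\mathbb E\,\mathrm{sub}(\pi)\le CH^2\Gamma(T)/T$. This bound is trivial for $j=0$.

An episode of the call departs from $\pi$ only to play or replay a recorded pair $(s_k,a_k)$. Doing so loses at most $H\,\mathrm{gap}(s_k,a_k)$ relative to $\pi$, and each recorded pair is used at most $M$ times. The expected regret of the call is therefore at most
$$MT\cdot CH^2\Gamma(T)/T+HM\Gamma(T)\le CMH^2\Gamma(K).$$
There are at most $H(1+\log_2K)$ calls, and $M=\tilde O(m)$. ∎

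## Appendix B: Omitted Proofs for Section 5

### B.1 Proof of Theorem 2

**Blocks.** Give equally many states the labels $\ell_s=1$ and $\ell_s=-1$. If $S$ is odd, give the remaining state the label $0$. Group the stages into $\lfloor H/2\rfloor$ consecutive pairs, and give a leftover stage zero rewards and weights.

At the second stage of each pair, the reward is $(1+\ell_s)/2$ and the weights are zero. Each block thus starts from a fresh uniform state. We draw the weights of the first stages independently across blocks.

Conditional on the weights of the other blocks, the learner acts in a given block as a randomized contextual bandit algorithm. Up to an additive constant, the optimal value of an action is its reward plus half the expected label of the next state. By (11), the regrets of the blocks add, so it suffices to treat one block.

**The $\sqrt K$ term.** Give one action the feature $e_1$ and the others the feature $0$, all with zero reward. Take $w_s=\pm\varepsilon\ell_se_1$, with a single uniformly random sign and $\varepsilon=c/\sqrt K$. The sign determines whether that action is better or worse than the rest, by a gap of order $\varepsilon$. The divergence between the two cases is $O(\varepsilon^2)$ per episode. Pinsker's inequality gives regret $\Omega(\sqrt K)$ per block.

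It remains to obtain the second term of (1). We may assume $n\ge C_t\sqrt K$ for a large constant $C_t$, since otherwise $\mathcal R(K)\le(1+C_t)\sqrt K$. Then $K\le S^2$, and both $K$ and $S$ are at least $C_t^2$.

**Parameters.** Set
$$\nu=\max\Big\{1,\frac n{\sqrt{AK}}\Big\},\quad N=\Big\lceil\frac{100\nu K}n\Big\rceil,\quad A'=\min\{A-1,n\},\quad D=NA',\quad\rho=\frac\nu D.$$
The second term of (1) equals $n/\sqrt\nu$. Using $\nu K/n=\max\{K/n,\sqrt{K/A}\}$, we have
$$\nu\le\sqrt S,\qquad N\le\frac{101\nu K}n\le101\sqrt K,\qquad\frac n\nu\le D\le101K,\qquad\rho A'\le\frac n{100K}.\tag{12}$$
For the lower bound on $D$, either $A'=n$, or $A'\ge A/2$ and we use $\nu^2\ge n^2/(AK)$. For the upper bound, use $A'\le n$ when $\nu=1$. When $\nu>1$, use $A'\le A$ and $\sqrt{AK}\le n$.

**Features.** Take $t$ disjoint groups of $\lceil D^{1/t}\rceil$ coordinates each. Their total number $m_0$ satisfies $m_0\le4tK^{1/t}\le m$. All other coordinates are zero. Choose distinct sets $I_1,\dots,I_D$, each containing one coordinate from every group. Put
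$$x_i=\frac1t\sum_{j\in I_i}e_j,\qquad\chi_i(w)=\prod_{j\in I_i}w(j)\quad\text{for }w\in\{\pm1\}^{m_0}.$$

Split the states as evenly as possible into $N$ *contexts*. By (12), $N\le S/2$, so each context has probability at least $1/(2N)$. Each context receives its own $A'$ of the features $x_i$. These are its *risky arms*, and they have reward $0$. Its remaining actions are *safe*, with feature $0$ and reward $\gamma/4$, where
$$\eta=\frac{\varepsilon_t}{\sqrt{\nu\min\{\nu,m_0\}}},\qquad\gamma=\eta\tanh^t(1/t).$$
The constant $\varepsilon_t\le1/800$ is fixed in Step 2 below, independently of $C_t$.

**Prior.** Draw independent $\sigma_i\in\{-1,0,1\}$, where each nonzero value has probability $\rho$. Call arm $i$ *good* if $\sigma_i=1$. Let $G_\sigma=\eta\sum_i\sigma_i\chi_i$. Set $g_\sigma=G_\sigma$ if $\|G_\sigma\|_\infty\le1/2$, and $g_\sigma=0$ otherwise. Given $\sigma$, draw the rows independently from
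$$\Pr(w_s=w)=2^{-m_0}\big(1+\ell_sg_\sigma(w)\big),\qquad w\in\{\pm1\}^{m_0}.$$
Every resulting instance satisfies Definition 1.

Let $P$ be the joint law of the instance and the interaction. Let $P_i^0$ and $P_i^1$ be its conditionings on $\sigma_i=0$ and $\sigma_i=1$. Since $\rho\le1/100$, we have $P_i^0\le2P$.

**Step 1: mistakes are costly.** Call $\sigma_{-i}$ *tame* if $\|\eta\sum_{j\ne i}\sigma_j\chi_j\|_\infty\le1/4$. In that case $g_\sigma=G_\sigma$ for every value of $\sigma_i$.

By Markov's inequality, $\sigma_{-i}$ has at most $200\nu$ nonzero entries with probability at least $0.99$. Condition on such a support. Hoeffding's inequality and a union bound over the cube show that, with probability at least $0.99$,
$$\Big\|\sum_{j\ne i}\sigma_j\chi_j\Big\|_\infty\le\min\big\{200\nu,\sqrt{400\nu(m_0+6)}\big\}\le200\sqrt{\nu\min\{\nu,m_0\}}.$$
So $\sigma_{-i}$ is tame with probability at least $0.98$.

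On the cube,
$$e^{x_i^\top w}=\prod_{j\in I_i}\big(\cosh(1/t)+w(j)\sinh(1/t)\big).$$
The only character of degree $t$ in this product is $\chi_i$. Therefore, when $g_\sigma=G_\sigma$,
$$\mathbb E[e^{x_i^\top w_s}\mid\sigma]=\cosh^t(1/t)+\ell_s\,\eta\,\sigma_i\sinh^t(1/t).$$
The expected label after playing arm $i$ is $\bar\ell_i=\sum_s\ell_se^{x_i^\top w_s}/\sum_se^{x_i^\top w_s}$. Apply Hoeffding's inequality to the numerator and denominator. With conditional probability at least $0.99$, we get $|\bar\ell_i-\sigma_i\gamma|\le C\sqrt{(\log D)/S}$ for all $i$.

Now $\nu m_0\le4tS^{9/10}$ and $D\le101S^2$. So this error is at most $\gamma/4$ once $C_t$ is large. Hence the event
$$\mathcal G=\{|\bar\ell_i-\sigma_i\gamma|\le\gamma/4\text{ for all }i\}$$
has probability at least $0.97$ under every $P_i^0$ and $P_i^1$.

A *mistake* is a play of a risky arm that is not good, or a safe play in a context that has a good arm. On $\mathcal G$, good arms have value at least $3\gamma/8$, safe actions have value $\gamma/4$, and other arms have value at most $\gamma/8$. Each mistake then costs at least $\gamma/8$. Let $X$ count the mistakes. We will prove
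$$\mathbb E[X\mathbf 1_{\mathcal G}]>n/2000.\tag{13}$$

**Step 2: little is learned about a typical arm.** Generate the transition from a risky arm $x$ by rejection sampling. Propose a uniform state $s$, accept it with probability $e^{x^\top w_s-1}\ge e^{-2}$, and repeat until acceptance.

Let $\mathcal T$ record the learner's randomness and all states, actions, proposals and acceptance bits. Stop the record after episode $K$ or just before proposal number $1500n+1$, whichever comes first.

Say that state $s$ *tests* $i$ if $I_i$ lies in the union of the supports of the arms under which $s$ was proposed in $\mathcal T$. Let $W_i$ count the states that test $i$. A state proposed $J_s$ times involves at most $J_s$ coordinates from each group, so it tests at most $J_s^t$ arms. Also, $J_s$ is dominated by a $\mathrm{Binomial}(1500n,1/S)$ variable. Since $n\le S$, its $t$-th moment is $O_t(n/S)$. Thus
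$$\mathbb E\sum_iW_i\le C_t'\,n.\tag{14}$$

Fix $i$ and a tame $\sigma_{-i}$, and put $g=\eta\sum_{j\ne i}\sigma_j\chi_j$. As a function of the weights, the probability of a record is proportional to $\prod_s\mathcal L_s(w_s)$. Here $\mathcal L_s$ is the product of the probabilities of the acceptance bits recorded at $s$. The rows are independent, so the likelihood ratio of $\sigma_i=1$ to $\sigma_i=0$ is $\prod_s(1+\xi_s)$, where
$$\xi_s=\frac{\eta\,\ell_s\sum_w\chi_i(w)\mathcal L_s(w)}{\sum_w(1+\ell_sg(w))\mathcal L_s(w)}.$$
These variables have three properties.

- We have $|\xi_s|\le2\eta\le1/2$, because $|g|\le1/4$.
- If $s$ does not test $i$, then $\xi_s=0$, because $\mathcal L_s$ does not depend on some coordinate of $I_i$.
- Under $\sigma_i=0$, the variable $\xi_s$ has mean zero. Indeed, $1+\xi_s$ is the likelihood ratio obtained by changing the prior of row $s$ alone.

Using $-\log(1+\xi)\le-\xi+\xi^2$, the divergence of the record's law under $\sigma_i=0$ from its law under $\sigma_i=1$ is at most $4\eta^2\,\mathbb E_i^0[W_i\mid\sigma_{-i}]$.

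For each $i$, let $E_i$ be any event that is determined by $(\sigma_{-i},\mathcal T)$ and implies that $\sigma_{-i}$ is tame. Pinsker's and Jensen's inequalities, together with $P_i^0\le2P$, (12) and (14), give
$$\frac1D\sum_i\big(P_i^0(E_i)-P_i^1(E_i)\big)\le\sqrt{\frac{4\eta^2C_t'n}D}\le2\varepsilon_t\sqrt{C_t'}\le0.1.\tag{15}$$
We choose $\varepsilon_t$ so that the last inequality holds.

**Step 3: good arms are missed.** Suppose (13) fails. Let $E_i$ be the intersection of the following four events:

- (a) $\sigma_{-i}$ is tame, and no other arm in the context of $i$ is good.
- (b) The whole interaction uses at most $1500n$ proposals.
- (c) The context of $i$ is visited at least $K/(4N)$ times.
- (d) The number $T_i$ of plays of arm $i$ is at most $K/(8N)$.

Because of (b), the event $E_i$ is determined by $(\sigma_{-i},\mathcal T)$. Under $P_i^0$, event (a) fails with probability at most $0.02+\rho A'\le0.03$. Event (c) fails with probability at most $0.01$ by Chernoff's bound, since $K/N\ge C_t/101$.

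For (b), work first under $P$. The expected number of visits to contexts with a good arm is at most $K\rho A'\le n/100$. So good arms are played more than $n$ times with probability at most $0.01$. All other risky plays are mistakes, and $P(\mathcal G,\,X>n)\le0.01$. The first $2n$ risky plays use at most $2e^2n<15n$ proposals in expectation. They therefore use more than $1500n$ with probability at most $0.01$. Hence, under $P_i^0$, the probability that $\mathcal G$ holds and (b) fails is at most $0.06$.

For (d), every play of an arm with $\sigma_i=0$ is a mistake. Therefore
$$\frac1D\sum_i\mathbb E_i^0[T_i\mathbf 1_{\mathcal G}]\le\frac{2\,\mathbb E[X\mathbf 1_{\mathcal G}]}D\le\frac K{1000N}.$$
By Markov's inequality, the $P_i^0$-probability that $\mathcal G$ holds and (d) fails is at most $0.01$ on average over $i$.

Adding these bounds to $P_i^0(\mathcal G^c)\le0.03$ shows that $\frac1D\sum_iP_i^0(E_i)\ge0.8$. By (15),
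$$\frac1D\sum_iP_i^1(E_i\cap\mathcal G)\ge0.8-0.1-0.03>\frac12.$$

If $\sigma_i=1$ and $E_i$ holds, the learner makes at least $K/(8N)$ mistakes in the context of $i$. By (a), different such arms lie in different contexts. Consequently,
$$\mathbb E[X\mathbf 1_{\mathcal G}]\ge\rho D\cdot\frac12\cdot\frac K{8N}=\frac{\nu K}{16N}\ge\frac n{1616}.$$
This contradicts the assumption and proves (13).

The expected regret of a block is therefore at least
$$\frac\gamma8\cdot\frac n{2000}=\frac{\varepsilon_t\tanh^t(1/t)}{16000}\cdot\frac n{\sqrt\nu}\cdot\frac1{\sqrt{\min\{\nu,m_0\}}}.$$
The last factor is at least $1/\sqrt m$, and it equals $1$ when $AK\ge n^2$. Sum over the blocks and take the larger of this bound and the $\sqrt K$ bound. ∎

### B.2 Proof of Corollary 1

Sufficiency follows from Theorem 1. For general $A$, use $n\le\sqrt{SK}$ or $n\le S$. For $A=2$, use $\sqrt n\,K^{1/4}\le S^{1/4}\sqrt K$ when $a\ge1/4$. When $a+b\ge1$, use
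$$\sqrt S\,K^{1/4}\le\big(S^a\sqrt K\cdot S^b\big)^{1/2}\le S^a\sqrt K+S^b.$$

For necessity with general $A$, suppose $a<1/2$ and $b<1$, and take $K=A=S$. For $A=2$, suppose $a<1/4$ and $a+b<1$. Take $K=\lfloor S^u\rfloor$, where $u\in[1,2-4a)$ is close enough to $2-4a$ that $1/2+u/4>b$.

In both cases $K\le S^2$, and there is $\varepsilon>0$ such that $\mathcal R(K)\ge S^\varepsilon(S^a\sqrt K+S^b)$ for all large $S$. Given $p$, choose $t>\max\{5,(2p+1)/\varepsilon\}$, and set $H=2$ and $m=\lceil4tK^{1/t}\rceil$. Then $m^{p+1/2}\log^p(SAK)=o(S^\varepsilon)$, so Theorem 2 contradicts the proposed bound as $S\to\infty$. ∎
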